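\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\K{\mathcal{K}}
\def\O{\mathcal{O}}
\def\a{\mathbf{a}}
\def\e{\mathbf{e}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\u{\mathbf{u}}
\def\ub{\bar{\mathbf{u}}}
\def\v{\mathbf{v}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\zero{\mathbf{0}}
\def\Reg{\mathrm{Reg}}
\def\sumT{\sum_{t=1}^T}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Universal Gradient-Variation Regret:\\ A Short Proof with a Single Learner}
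\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Zhao and Zhou (2023) proved that one algorithm, querying one gradient per round, has regret $\O(\log V_T)$, $\O(d\log V_T)$ and $\O(\sqrt{V_T\log V_T})$ on smooth losses that are respectively strongly convex, exp-concave and convex. Here $V_T$ is the gradient variation and $d$ is the dimension. Their proof and its later simplifications all analyze an ensemble of base learners under an expert algorithm. We give a self-contained proof with no ensemble. The algorithm is a single instance of optimistic follow-the-regularized-leader with linear losses. It runs on the lifted domain of Asgari (2026) and Yang et al.\ (2026), and it receives the corrected gradient of Yu and Zhao (2026). One determinant estimate gives one regret inequality, and the three rates come from three values of a parameter that appears only in the analysis. The algorithm needs neither the horizon nor the smoothness constant, and the bounds hide no $\log\log T$ term. A short optional step, which adds a second learner, gives the optimal $\O(\sqrt{V_T})$ rate for convex losses.
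\end{abstract}

\section{Introduction}
In online convex optimization, a learner picks a point $\x_t$ in a compact convex set $\X\subseteq\R^d$ at each round $t\in[T]$, and then pays $f_t(\x_t)$ for a convex function $f_t$ that it did not know. Its performance is measured by the \emph{regret}
\begin{equation}
  \Reg_T\triangleq\sumT f_t(\x_t)-\min_{\x\in\X}\sumT f_t(\x).
\end{equation}
The classical rates are $\O(\sqrt T)$ for convex losses \citep{zinkevich}, $\O(\frac d\alpha\log T)$ for $\alpha$-exp-concave losses, and $\O(\frac1\lambda\log T)$ for $\lambda$-strongly convex losses \citep{hazan}. Each has its own algorithm, tuned to the curvature and to the worst case. \citet{yan23} distinguish two levels at which one can ask for more.

\subsection{High Level: Unknown Curvature}
A \emph{universal} algorithm attains all three rates without being told the class of the losses or the value of $\alpha$ or $\lambda$. The usual construction runs one base learner for each guess of the curvature and combines them with an expert algorithm \citep{metagrad,maler,zhang22}. Two recent papers avoid the guesses by learning the decision and the learning rate together, as one point of a cone. \citet{asgari} does so for convex and strongly convex losses, and \citet{yang} for all three classes. The bounds in both papers depend on the horizon or on the gradient norms, rather than on how the losses change.

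\subsection{Low Level: Unknown Gradient Variation}
For smooth losses of a known class, $T$ can be replaced by the \emph{gradient variation} \citep{chiang,zhang22}
\[
  V_T\triangleq\sum_{t=2}^T\sup_{\x\in\X}\|\nabla f_t(\x)-\nabla f_{t-1}(\x)\|^2 .
\]
The main theorem of \citet{yan23} achieves both levels at once, through a three-layer ensemble with cascaded correction terms. \citet{yan24} use two layers and obtain the optimal convex rate, but need smoothness on a set larger than $\X$. Both methods are refined by \citet{unigrad}. The simplest proof we know under the original assumptions is that of \citet{yu}. It is also optimal, and it still analyzes an ensemble of $\O(\log T)$ learners.

\begin{table}[t]
\centering
\caption{Universal algorithms with one gradient query per round. The $\O(\cdot)$ is omitted from the regret bounds. The last column gives the set on which the losses must be smooth.}
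\label{tab:main}
\smallskip
\resizebox{\textwidth}{!}{
\begin{tabular}{lcccccc}
\toprule
Works & Strongly convex & Exp-concave & Convex & Learners & Meta algorithm & Smoothness\\
\midrule
\citet{yang} & $\log T$ & $d\log T$ & $\sqrt T$ & $1$ & none & not needed\\
\citet{yan23} & $\log V_T$ & $d\log V_T$ & $\sqrt{V_T\log V_T}$ & $\O(\log^2T)$ & two-layer MsMwC & $\X$\\
\citet{yan24} & $\log V_T$ & $d\log V_T$ & $\sqrt{V_T}$ & $\O(\log T)$ & optimistic Adapt-ML-Prod & larger set\\
\citet{yu} & $\log V_T$ & $d\log V_T$ & $\sqrt{V_T}$ & $\O(\log T)$ & optimistic Adapt-ML-Prod & $\X$\\
\midrule
Theorem~\ref{thm:main} & $\log V_T$ & $d\log V_T$ & $\sqrt{V_T\log V_T}$ & $1$ & none & $\X$\\
Theorem~\ref{thm:opt} & $\log V_T$ & $d\log V_T$ & $\sqrt{V_T}$ & $2$ & one scalar weight & $\X$\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Contributions and Techniques}
We prove the main theorem of \citet{yan23}, in its stronger one-gradient form, by analyzing a single optimistic follow-the-regularized-leader (FTRL) update. There is no curvature grid, no expert algorithm, no surrogate loss for each class, and no split into meta and base regret. Table~\ref{tab:main} gives the comparison.

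\paragraph{Techniques.} Three devices are borrowed. The cone is that of \citet{asgari} and \citet{yang}. Merging two regularizers by a parallel sum is due to \citet{yang}, and our algorithm is an optimistic variant of their Algorithm~1. The corrected gradient is due to \citet{yu}. What we add is a hint and a pair of regularizers under which these devices fit together, a short dimension-free bound on the resulting stability cost (Lemma~\ref{lem:key}), and one self-bounding step that converts this cost to $V_T$ for all three classes. Every borrowed step is proved here, and no regret bound is taken from the literature.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes the setting and reviews the closest work. Section~\ref{sec:approach} gives the algorithm and the main theorem, whose complete proof is in Appendices~\ref{app:main} and~\ref{app:support}. Section~\ref{sec:opt} and Appendix~\ref{app:opt} sharpen the convex rate and are not needed for the main theorem.

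\section{Preliminaries}
\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\w\|_M^2=\w^\top M\w$, and $\g_t=\nabla f_t(\x_t)$. Unmarked sums run over $t\in[T]$. In our results, $\O(\cdot)$ hides only constants that depend on the numbers $D,G,L$ below. The losses are convex, and the assumptions are those of \citet{yan23}.

\begin{assumption}[Boundedness]
\label{as:bounded}
The diameter of $\X$ is at most $D$, and $\|\nabla f_t\|\le G$ on $\X$ for every $t$.
\end{assumption}
\begin{assumption}[Smoothness]
\label{as:smooth}
Every $\nabla f_t$ is $L$-Lipschitz on $\X$.
\end{assumption}

As in that paper, $f$ is called $\lambda$-strongly convex, respectively $\alpha$-exp-concave, when for all $\x,\y\in\X$
\begin{equation}
\label{eq:curv}
  f(\x)-f(\y)\le\inner{\nabla f(\x)}{\x-\y}-
  \begin{cases}
    \frac\lambda2\|\x-\y\|^2 & \text{(strongly convex)},\\[2pt]
    \frac\alpha2\inner{\nabla f(\x)}{\x-\y}^2 & \text{(exp-concave)}.
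  \end{cases}
\end{equation}
Concavity of $e^{-\beta f}$ gives the second inequality with $\alpha=\frac12\min\{\beta,\frac1{4GD}\}$ \citep[Lemma~3]{hazan}. Both inequalities survive a decrease of the coefficient, so we take $\alpha,\lambda\in(0,1]$.

\paragraph{Normalization.} Pick $\x^\circ\in\X$, and replace $\X$ by $(\X-\x^\circ)/(8D)$ and $f_t(\x)$ by $f_t(\x^\circ+8D\x)/(64GD)$. This multiplies each of $\Reg_T,V_T,L,\lambda,\alpha$ by a factor depending only on $D$ and $G$, after which we again cap $\lambda$ and $\alpha$ at $1$. We may therefore assume throughout that
\[
  \zero\in\X\qquad\text{and}\qquad D=G=\tfrac18 .
\]

\paragraph{A Brief Review of \citet{yu}.} They add a multiple of $\x_t-\x_{t-1}$ to the gradient, which produces a negative movement term for any algorithm. The corrected gradient is then given to an ensemble with three components:
\begin{enumerate}
\item[(i)] grids of $\O(\log T)$ guesses for $\alpha$ and $\lambda$, with a surrogate loss for each guess;
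\item[(ii)] three kinds of optimistic mirror descent as base learners, whose surrogate gradient variations must be related to $V_T$;
\item[(iii)] an optimistic expert algorithm with time-varying learning rates, which brings in the second-order regret theorem of \citet{wei}.
\end{enumerate}
We keep the corrected gradient and dispense with (i)--(iii).

\paragraph{The Lifted Domain.} Following \citet{asgari} and \citet{yang}, consider the closed convex cone
\[
  \K\triangleq\{(\eta\x,\eta):\x\in\X,\ \eta\ge0\}\subseteq\R^{d+1},
\]
which is also familiar from Blackwell approachability \citep{abernethy}. Given a decision $\x_t\in\X$ and a feedback vector $\z_t\in\R^d$, define the $d\times(d+1)$ matrix $B_t\triangleq(I,-\x_t)$ and the lifted loss $\a_t\triangleq B_t^\top\z_t$. Fix a minimizer $\u\in\X$ of $\sum_tf_t$, and put
\[
  \ub\triangleq(\u,1),\qquad r_t\triangleq\inner{\z_t}{\x_t-\u}=-\inner{\a_t}{\ub},\qquad R_T\triangleq\sum\nolimits_t r_t .
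\]
A point $\w_t=(\eta_t\x_t,\eta_t)$ satisfies $B_t\w_t=\zero$, so $\inner{\a_t}{\w_t}=0$. Hence
\begin{equation}
\label{eq:lift}
  \sum\nolimits_t\inner{\a_t}{\w_t-\eta\ub}=\eta R_T\qquad\text{for every }\eta>0 .
\end{equation}
The scale $\eta$ belongs to the comparator, so it can be chosen after the fact.

\section{Our Approach}
\label{sec:approach}
Section~\ref{sec:optimism} chooses the hint and the regularizer, and Section~\ref{sec:negative} chooses the feedback $\z_t$. The lemmas in both parts hold for an arbitrary sequence of decisions $\x_t\in\X$.

\subsection{Optimism and Regularizer Design}
\label{sec:optimism}
The obvious hint for $\a_t$ is $B_t^\top\z_{t-1}$, but it depends on the decision $\x_t$ that we are about to compute. We use $\a_{t-1}$ instead. This predicts $r_t$ by $r_{t-1}$, as \citet{yan23} do for their base learners. Here the prediction concerns a fixed comparator, so no movement of base learners has to be paid for.

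Set $\a_0=\zero$ and $r_0=0$, and define the prediction errors and their cumulative size by
\[
  \e_t\triangleq\a_t-\a_{t-1},\qquad E_t\triangleq1+\sum_{s\le t}\|\e_s\|^2,\qquad\Lambda\triangleq\ln(3E_T).
\]
Our feedback will satisfy $\|\z_t\|\le\frac14$. With the normalization, this gives
\begin{equation}
\label{eq:sizes}
  \|B_t\|^2\le2,\qquad\|\ub\|^2\le2,\qquad\|\a_t\|^2\le\tfrac18,\qquad\|\e_t\|^2\le\tfrac12 .
\end{equation}
We build two matrices from the errors and merge them by a parallel sum:
\begin{equation}
\label{eq:matrices}
  A_t\triangleq I+\sum_{s\le t}\e_s\e_s^\top,\qquad
  U_t\triangleq A_t+\sum_{s\le t}\|\e_s\|^2B_s^\top B_s,\qquad
  H_t\triangleq\Big(\frac{A_t^{-1}}{d+1}+U_t^{-1}\Big)^{-1}.
\end{equation}
Inversion reverses the order of positive definite matrices. Together with \eqref{eq:sizes}, this shows
\begin{equation}
\label{eq:order}
  H_{t-1}\preceq H_t,\qquad H_t\preceq(d+1)A_t,\qquad H_t\preceq U_t\preceq3E_tI .
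\end{equation}

Optimistic FTRL pays a stability cost and the squared norm of the comparator. The first is logarithmic in $E_T$ and free of the dimension.

\begin{lemma}[Key Lemma]
\label{lem:key}
If $\|\z_t\|\le\frac14$ for all $t$, then $\sum_t\|\e_t\|^2_{H_{t-1}^{-1}}\le6\Lambda$.
\end{lemma}

Without optimism, \citet{yang} bound the corresponding cost by $\O(\log T)$, and \citet{asgari} avoids the dimension by tracking an isotropic block and a Schur complement. Their vectors lie in the range of $B_t^\top$, while $\e_t$ in general does not. This is why $U_t$ includes the terms $\e_s\e_s^\top$. With them, the Schur complement argument becomes a single determinant identity (Appendix~\ref{app:key}).

The comparator norm has one bound for each class of losses.

\begin{lemma}
\label{lem:norm}
If $\|\z_t\|\le\frac14$ for all $t$, then
\[
  \|\ub\|_{H_T}^2\le\min\Big\{6E_T,\ \ 2+\sum\nolimits_t\|\x_t-\u\|^2,\ \ (d+1)\Big(2+4\sum\nolimits_tr_t^2\Big)\Big\}.
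\]
\end{lemma}

\subsection{A Negative Term for Cancellation}
\label{sec:negative}
The errors reflect both the change in the losses and the movement of the decisions. To pay for the movement, we take as feedback the corrected gradient of \citet{yu}. With $\x_0=\z_0=\zero$, let
\begin{equation}
\label{eq:z}
  \z_t\triangleq\g_t+\x_t-\x_{t-1},\qquad S_T\triangleq\sum\nolimits_t\|\x_t-\x_{t-1}\|^2 .
\end{equation}
Then $\|\z_t\|\le G+D=\frac14$. The first inequality below is the fixed-comparator case of their Proposition~1.

\begin{lemma}
\label{lem:move}
Under Assumptions~\ref{as:bounded} and~\ref{as:smooth}, with $\kappa\triangleq3(2L+3)^2+12$,
\[
  \sum\nolimits_t\inner{\g_t}{\x_t-\u}\le R_T+\frac{1-S_T}2
  \qquad\text{and}\qquad
  E_T\le2+12V_T+\kappa S_T .
\]
\end{lemma}

\subsection{Overall Algorithm: A Single Learner}
Algorithm~\ref{alg:main} collects these choices. Apart from matrix arithmetic, a round consists of one gradient query and one minimization of a strictly convex quadratic over $\K$. This minimization can cost more than a Euclidean projection onto $\X$.

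\begin{algorithm}[ht]
\caption{Optimistic FTRL on the cone}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\x_0=\zero$, $\a_0=\zero$, and $H_0$ as in \eqref{eq:matrices}
\FOR{$t=1,2,\dots$}
\STATE Compute $\w_t=(\v_t,\eta_t)=\argmin_{\w\in\K}\ \inner{\a_{t-1}+\sum_{s<t}\a_s}{\w}+\frac12\|\w\|^2_{H_{t-1}}$
\STATE Play $\x_t=\v_t/\eta_t$, or $\x_t=\zero$ if $\eta_t=0$, and observe $\g_t=\nabla f_t(\x_t)$
\STATE Set $\a_t=B_t^\top(\g_t+\x_t-\x_{t-1})$ and form $H_t$ by \eqref{eq:matrices}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Universal Regret Guarantees}
The following statement covers Theorems~1 and~2 of \citet{yan23}. It is proved in Appendix~\ref{app:thm}.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:smooth}, Algorithm~\ref{alg:main} queries one gradient per round and satisfies, for every $T$,
\[
  \Reg_T\le
  \begin{cases}
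    \O\big(\frac1\lambda\log(2+V_T)\big) & \text{if all $f_t$ are $\lambda$-strongly convex},\\[3pt]
    \O\big(\frac d\alpha\log(2+V_T)\big) & \text{if all $f_t$ are $\alpha$-exp-concave},\\[3pt]
    \O\big(\sqrt{(1+V_T)\log(2+V_T)}\big) & \text{if all $f_t$ are convex}.
  \end{cases}
\]
\end{theorem}

The algorithm uses $D$ and $G$ for the normalization, and it does not use $T$, $L$, $\alpha$ or $\lambda$. The original bounds contain a term logarithmic in the number of base learners, of order $\log\log T$. The bounds above depend on $T$ only through $V_T$.

\section{Improved Rate for Convex Functions}
\label{sec:opt}
The same lemmas also yield the optimal convex rate of \citet{yan24} and \citet{yu}. We let the cone learner bet against a reference learner designed for convex losses. Its wealth stays positive, so we inherit the regret of the reference. When $R_T\ge0$ the wealth is also at most $3\sqrt{E_T}$, so the bet costs only a logarithm in the other two cases. \citet{asgari} uses this argument without optimism. It is related to $(\mathcal A,\mathcal B)$-Prod \citep{sani} and to coin betting \citep{cutkosky}.

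Keep the definitions of $\z_t,\a_t,\e_t,E_t,H_t$. Compute $\w_t=(\v_t,\eta_t)$ as in Algorithm~\ref{alg:main}, but over $\K\cap\{\eta\le1\}$ and with $H_t$ replaced by $H_t'\triangleq H_t+I+4\sum_{s\le t}\a_s\a_s^\top$. The reference is
\[
  \y_t\triangleq\argmin_{\y\in\X}\ \Big\langle\z_{t-1}+\sum_{s<t}\z_s,\ \y\Big\rangle+\frac{\sqrt{E_{t-1}}}2\|\y\|^2 .
\]
Starting from wealth $c_0=1$, play and update
\begin{equation}
\label{eq:bet}
  \x_t\triangleq\frac{\y_t+c_{t-1}\v_t}{1+c_{t-1}\eta_t},\qquad c_t\triangleq c_{t-1}\big(1-\inner{\a_t}{\w_t}\big).
\end{equation}

\begin{theorem}
\label{thm:opt}
Under Assumptions~\ref{as:bounded} and~\ref{as:smooth}, this variant has all the guarantees of Theorem~\ref{thm:main}, and its regret on convex losses is $\O(\sqrt{1+V_T})$.
\end{theorem}

\section{Conclusion}
Universal gradient-variation bounds do not require an ensemble. On the cone over $\X$, one optimistic FTRL inequality contains all three rates of \citet{yan23}, and one more learner removes the extra logarithm for convex losses. We have not revisited their small-loss corollary or their applications. A natural next question is whether the knowledge of $D$ and $G$ can be dropped with an equally short proof.

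\appendix

\section{Proofs for Section~\ref{sec:approach}}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:key}}
\label{app:key}
\begin{proof}
For $M\succ0$ we have $\det(M+\e\e^\top)=(1+\|\e\|^2_{M^{-1}})\det M$. Since $A_T\preceq E_TI$, the usual telescoping product gives
\begin{equation}
\label{eq:prodA}
  \prod\nolimits_t\big(1+\|\e_t\|^2_{A_{t-1}^{-1}}\big)=\det A_T\le E_T^{d+1}.
\end{equation}

For $U_t$, let $M^\circ$ denote the upper left $d\times d$ block of $M$, and let $\e^\circ$ denote the first $d$ coordinates of $\e$. The Schur complement
\[
  \sigma(M)\triangleq\frac{\det M}{\det M^\circ}=\min_{\v\in\R^d}\|(\v,1)\|_M^2
\]
is nondecreasing in $M$, by its second expression. Applying the determinant identity to both $U_{t-1}$ and $U_{t-1}^\circ$, we get
\[
  1+\|\e_t\|^2_{U_{t-1}^{-1}}
  =\big(1+\|\e_t^\circ\|^2_{(U_{t-1}^\circ)^{-1}}\big)\,\frac{\sigma(U_{t-1}+\e_t\e_t^\top)}{\sigma(U_{t-1})}
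  \le\frac{E_t}{E_{t-1}}\cdot\frac{\sigma(U_t)}{\sigma(U_{t-1})}.
\]
The inequality uses $U_{t-1}+\e_t\e_t^\top\preceq U_t$ and $U_{t-1}^\circ\succeq E_{t-1}I$, the latter because $(B_s^\top B_s)^\circ=I$. Now $E_0=\sigma(U_0)=1$, and $\sigma(U_T)\le3E_T$ by \eqref{eq:order}. Hence
\begin{equation}
\label{eq:prodU}
  \prod\nolimits_t\big(1+\|\e_t\|^2_{U_{t-1}^{-1}}\big)\le3E_T^2 .
\end{equation}

Each squared norm in \eqref{eq:prodA} and \eqref{eq:prodU} is at most $\|\e_t\|^2\le1$, and $x\le2\ln(1+x)$ on $[0,1]$. Therefore
\[
  \sum\nolimits_t\|\e_t\|^2_{H_{t-1}^{-1}}
  =\frac1{d+1}\sum\nolimits_t\|\e_t\|^2_{A_{t-1}^{-1}}+\sum\nolimits_t\|\e_t\|^2_{U_{t-1}^{-1}}
  \le2\ln E_T+2\ln(3E_T^2)\le6\Lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}
\begin{proof}
We have $\inner{\e_t}{\ub}=r_{t-1}-r_t$, $B_t\ub=\u-\x_t$ and $|r_t|\le\frac14\|\x_t-\u\|$. With \eqref{eq:sizes}, these give
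\begin{align*}
  \|\ub\|^2_{A_T}&=\|\ub\|^2+\sum\nolimits_t(r_t-r_{t-1})^2\le2+4\sum\nolimits_tr_t^2,\\
  \|\ub\|^2_{U_T}&=\|\ub\|^2_{A_T}+\sum\nolimits_t\|\e_t\|^2\|\x_t-\u\|^2\le2+\big(\tfrac14+\tfrac12\big)\sum\nolimits_t\|\x_t-\u\|^2 .
\end{align*}
The three bounds now follow from $H_T\preceq3E_TI$, $H_T\preceq U_T$ and $H_T\preceq(d+1)A_T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:move}}
\begin{proof}
Let $m_t=\|\x_t-\x_{t-1}\|$. By \eqref{eq:z},
\[
  r_t-\inner{\g_t}{\x_t-\u}=\inner{\x_t-\x_{t-1}}{\x_t-\u}=\tfrac12\big(m_t^2+\|\x_t-\u\|^2-\|\x_{t-1}-\u\|^2\big).
\]
Summing over $t$ and using $\|\x_0-\u\|\le1$ proves the first claim.

For $t\ge2$, let $\nu_t=\sup_{\x\in\X}\|\nabla f_t(\x)-\nabla f_{t-1}(\x)\|$. Smoothness gives $\|\g_t-\g_{t-1}\|\le\nu_t+Lm_t$. Since $\e_t=B_t^\top(\z_t-\z_{t-1})+(B_t-B_{t-1})^\top\z_{t-1}$ and $\|B_t-B_{t-1}\|=m_t$,
\[
  \|\e_t\|\le2\|\z_t-\z_{t-1}\|+m_t\le2\nu_t+(2L+3)m_t+2m_{t-1}.
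\]
Thus $\|\e_t\|^2\le12\nu_t^2+3(2L+3)^2m_t^2+12m_{t-1}^2$. Summing over $t\ge2$ and adding $1+\|\e_1\|^2\le2$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}
\begin{proof}
In every round $\w_t=(\eta_t\x_t,\eta_t)$, including when $\eta_t=0$. Apply the optimistic FTRL bound (Lemma~\ref{lem:ftrl}) with comparator $\eta\ub\in\K$. By \eqref{eq:lift} and Lemma~\ref{lem:key},
\begin{equation}
\label{eq:master}
  R_T\le\frac\eta2\|\ub\|^2_{H_T}+\frac{3\Lambda}\eta\qquad\text{for every }\eta>0 .
\end{equation}
We may assume $\Reg_T\ge0$, since otherwise there is nothing to prove.

\medskip\noindent\textbf{Convex Functions.}
Take $\eta=\sqrt{\Lambda/E_T}$ and the first bound of Lemma~\ref{lem:norm}. This gives $R_T\le6\sqrt{E_T\Lambda}$. By convexity and Lemma~\ref{lem:move},
\[
  0\le\Reg_T\le R_T+\tfrac12(1-S_T).
\]
So nonnegative regret bounds the movement, an observation familiar from learning in games \citep{anagnostides}: $S_T\le1+12\sqrt{E_T\Lambda}$. Substituting this into the second claim of Lemma~\ref{lem:move} yields
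\[
  E_T\le2+\kappa+12V_T+12\kappa\sqrt{E_T\ln(3E_T)} .
\]
The last term is sublinear in $E_T$, so it is at most $E_T/2$ plus a constant depending only on $\kappa$. Hence
\begin{equation}
\label{eq:EV}
  E_T\le24V_T+\O(1)\qquad\text{and}\qquad\Lambda=\O(\log(2+V_T)).
\end{equation}
The convex bound follows from $\Reg_T\le\frac12+6\sqrt{E_T\Lambda}$. The losses in the other two classes are convex too, so \eqref{eq:EV} holds for them as well.

\medskip\noindent\textbf{Strongly Convex Functions.}
Take $\eta=\lambda$ and the second bound of Lemma~\ref{lem:norm}. By \eqref{eq:curv} and Lemma~\ref{lem:move},
\[
  \Reg_T\le R_T+\frac12-\frac\lambda2\sum\nolimits_t\|\x_t-\u\|^2\le\lambda+\frac12+\frac{3\Lambda}\lambda .
\]

\medskip\noindent\textbf{Exp-concave Functions.}
By \eqref{eq:z}, $\sum_tr_t^2\le2\sum_t\inner{\g_t}{\x_t-\u}^2+2S_T$. Using \eqref{eq:curv}, Lemma~\ref{lem:move} and $\alpha\le1$, we get
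\[
  \Reg_T\le R_T+\frac{1-S_T}2-\frac\alpha2\sum\nolimits_t\inner{\g_t}{\x_t-\u}^2\le R_T+\frac12-\frac\alpha4\sum\nolimits_tr_t^2 .
\]
Take $\eta=\alpha/(8(d+1))$ and the third bound of Lemma~\ref{lem:norm}. The sums of $r_t^2$ cancel, which leaves
\[
  \Reg_T\le\frac\alpha8+\frac12+\frac{24(d+1)\Lambda}\alpha .\qedhere
\]
\end{proof}

\section{Proof for Section~\ref{sec:opt}}
\label{app:opt}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Write $b_t=\inner{\a_t}{\w_t}=\inner{\z_t}{\v_t-\eta_t\x_t}$. If $c_{t-1}>0$, then $\x_t$ is a convex combination of points of $\X$. In that case $|b_t|\le\frac14\eta_tD\le\frac12$, so $c_t>0$. By induction all decisions are feasible and the wealth stays positive. In particular, Lemmas~\ref{lem:key}--\ref{lem:move} apply.

\medskip\noindent\textbf{Upper Bound on the Wealth.}
Since $\z_t-\z_{t-1}$ consists of the first $d$ coordinates of $\e_t$, and $E_t\le2E_{t-1}$,
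\[
  \|\z_t-\z_{t-1}\|^2\le E_t-E_{t-1}\le3\sqrt{E_{t-1}}\big(\sqrt{E_t}-\sqrt{E_{t-1}}\big).
\]
Lemma~\ref{lem:ftrl} with losses $\z_t$ and matrices $\sqrt{E_t}\,I$ therefore gives $\sum_t\inner{\z_t}{\y_t-\u}\le2\sqrt{E_T}$. By \eqref{eq:bet}, $\x_t-\y_t=c_{t-1}(\v_t-\eta_t\x_t)$, and so $\inner{\z_t}{\x_t-\y_t}=c_{t-1}b_t=c_{t-1}-c_t$. Summing over $t$ and adding the bound for $\y_t$, we obtain
\begin{equation}
\label{eq:cap}
  R_T+c_T\le1+2\sqrt{E_T}\le3\sqrt{E_T}.
\end{equation}

\medskip\noindent\textbf{Lower Bound on the Wealth.}
Use the one-step inequality \eqref{eq:step} with the matrices $H_t'$. With $\h=\w-\w_t$, its last term is at least
\[
  2\inner{\a_t}{\w}^2\ge b_t^2-2\inner{\a_t}{\h}^2\ge b_t^2-\tfrac14\|\h\|^2_{H'_{t-1}},
\]
because $\|\a_t\|^2\le\frac18$ and $H'_{t-1}\succeq I$. Also, $H'_{t-1}\succeq H_{t-1}$ gives $\inner{\e_t}{\h}+\frac14\|\h\|^2_{H'_{t-1}}\ge-\|\e_t\|^2_{H_{t-1}^{-1}}$. Thus
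\[
  \min\Phi_t\ge\min\Phi_{t-1}+b_t+b_t^2-\|\e_t\|^2_{H_{t-1}^{-1}} .
\]
Sum over $t$, and use Lemma~\ref{lem:key} and $\ln(1-b)\ge-b-b^2$ for $|b|\le\frac12$. For every $\eta\in(0,1]$,
\[
  \ln c_T\ge-\sum\nolimits_t(b_t+b_t^2)\ge-\Phi_T(\eta\ub)-6\Lambda=\eta R_T-\frac{\eta^2}2\|\ub\|^2_{H'_T}-6\Lambda .
\]

\medskip\noindent\textbf{Overall.}
If $R_T\ge0$, then $\ln c_T\le\Lambda$ by \eqref{eq:cap}. Hence
\begin{equation}
\label{eq:master2}
  R_T\le\frac\eta2\|\ub\|^2_{H'_T}+\frac{7\Lambda}\eta\qquad\text{for every }\eta\in(0,1],
\end{equation}
and this is trivial if $R_T<0$.

Now follow Appendix~\ref{app:thm}, again assuming $\Reg_T\ge0$. By \eqref{eq:cap}, $R_T\le3\sqrt{E_T}\le6\sqrt{E_T\Lambda}$, so \eqref{eq:EV} still holds, and $\Reg_T\le\frac12+3\sqrt{E_T}=\O(\sqrt{1+V_T})$. Next, $\|\ub\|^2_{H'_T}\le\|\ub\|^2_{H_T}+2+4\sum_tr_t^2$, which is at most twice each of the last two bounds of Lemma~\ref{lem:norm}. We may therefore use \eqref{eq:master2} in place of \eqref{eq:master}, with half the earlier values of $\eta$. This gives $\Reg_T\le2+14\Lambda/\lambda$ for strongly convex losses and $\Reg_T\le1+112(d+1)\Lambda/\alpha$ for exp-concave losses.
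\end{proof}

\section{Supporting Lemma}
\label{app:support}
The following is the standard bound for optimistic FTRL, which goes back to \citet{rakhlin}, written for growing quadratic regularizers.

\begin{lemma}
\label{lem:ftrl}
Let $\mathcal W\subseteq\R^n$ be nonempty, closed and convex. Let $\a_0=\zero,\a_1,\dots,\a_T\in\R^n$ and $\e_t=\a_t-\a_{t-1}$, and let $0\prec H_0\preceq\dots\preceq H_T$. Suppose that $\w_t$ minimizes $\inner{\a_{t-1}+\sum_{s<t}\a_s}{\w}+\frac12\|\w\|^2_{H_{t-1}}$ over $\mathcal W$. Then for every $\w\in\mathcal W$,
\[
  \sum\nolimits_t\inner{\a_t}{\w_t-\w}\le\frac12\|\w\|^2_{H_T}+\frac12\sum\nolimits_t\|\e_t\|^2_{H_{t-1}^{-1}} .
\]
\end{lemma}

\begin{proof}
Let $\Phi_t(\w)=\sum_{s\le t}\inner{\a_s}{\w}+\frac12\|\w\|^2_{H_t}$, with all minima taken over $\mathcal W$. Fix $\w\in\mathcal W$ and put $\h=\w-\w_t$. The point $\w_t$ minimizes the quadratic $\Phi_{t-1}+\inner{\a_{t-1}}{\cdot}$, whose Hessian is $H_{t-1}$. Hence $\Phi_{t-1}(\w)\ge\Phi_{t-1}(\w_t)-\inner{\a_{t-1}}{\h}+\frac12\|\h\|^2_{H_{t-1}}$. Adding $\Phi_t(\w)-\Phi_{t-1}(\w)$ to both sides gives
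\begin{equation}
\label{eq:step}
  \Phi_t(\w)\ge\min\Phi_{t-1}+\inner{\a_t}{\w_t}+\inner{\e_t}{\h}+\tfrac12\|\h\|^2_{H_{t-1}}+\tfrac12\|\w\|^2_{H_t-H_{t-1}} .
\end{equation}
The last three terms add up to at least $-\frac12\|\e_t\|^2_{H_{t-1}^{-1}}$. Minimize over $\w$, sum over $t$, and use $\min\Phi_0\ge0$ and $\min\Phi_T\le\Phi_T(\w)$.
\end{proof}

\end{document}
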